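# Relative Arbitrage against Arbitrary Solvent Investors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $N$-investor market of Ichiba and Yang, holdings feed back into volatility, and each investor must almost surely beat a benchmark built from the market and her peers. We determine the capital that a coalition needs when the other investors start with capital $\varepsilon$ and may do anything that keeps them solvent. We assume that the market weights form a locally nondegenerate diffusion on which the average active position has locally bounded impact, and that a relative arbitrage exists under every volatility the investors can produce. For almost every horizon and $\varepsilon$, the least capital is given exactly by a one-player control problem. If the coalition observes the average holdings, this capital tends to the equilibrium value as $\varepsilon\to0$. With locally bounded rules that use only prices and its own wealth, the coalition pays at least the worst-case value for every $\varepsilon>0$. For two stocks whose volatility depends only on the size of the active position, decreases with it and saturates, the premium over the equilibrium value is $\varepsilon^{1/(1+\theta^*)+o(1)}$. Here $\theta^*>0$ is an explicit Hardy constant of the impact function.

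## 1 Introduction

A relative arbitrage beats a benchmark with probability one. Fernholz and Karatzas [6] characterized the least capital needed to beat the market by the smallest nonnegative solution of a Cauchy problem. Ichiba and Yang [10] placed this problem in a market whose coefficients depend on the average holdings $\mathcal Y$ of $N$ investors, with a benchmark that includes their average wealth. They studied its Nash equilibria, and the mean field version appears in [16].

In these equilibria each investor takes the portfolios of the others as given. If one of the others departs from her portfolio, the volatility changes and everyone's almost sure guarantee can fail. Ichiba and Yang ask what information an effective strategy requires. In [10, Section 5] they also ask how to formulate the problem with cooperation, noise traders and model uncertainty. We treat these questions together. A coalition must reach its targets whatever the remaining investors, the *outsiders*, do. The outsiders have initial capital $\varepsilon$ and need only remain solvent. All results are under Assumption 1, which contains the conditions listed in the abstract.

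The first question is: *how much capital does the coalition need?* Theorem 3.1 reduces the game to a control problem with one player. The theorem gives two-sided bounds for every horizon and every $\varepsilon$, and these bounds agree almost everywhere.

The second question is: *what must the coalition observe?* Let $v$ be the equilibrium capital without outsiders, and let $\bar v$ be the capital needed against the worst volatility, as in [7]. Apart from a degenerate case, $v<\bar v$. By Theorem 4.1, a coalition that observes $\mathcal Y$ pays $v+o(1)$ as $\varepsilon\to0$. A coalition restricted to locally bounded functions of the price history and its own wealth pays at least $\bar v$, however small $\varepsilon$ is.

The third question is: *how expensive is one small outsider?* Theorem 5.1 answers it for two stocks with a saturating, volatility-damping impact (Assumption 2). The premium is $\varepsilon^{1/(1+\theta^*)+o(1)}$, where
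$$
\theta^*=\sup_{\psi\in C_c^\infty(0,\infty)\setminus\{0\}}\frac{\int_0^\infty \sigma\,(1/\sigma)''\,\psi^2\,dp}{\int_0^\infty \psi'^2\,dp}\in(0,\infty) \tag{1.1}
$$
and $\sigma(p)$ is the volatility at active position $p$. The premium is thus of strictly larger order than the outsiders' whole capital. Its exponent does not depend on the horizon, the initial weights or the preferences. The source of this power law is the singularity of the arbitrage function where the horizon meets the boundary of the state space.

The closest general theory is that of stochastic target games. Bouchard and Nutz [2] obtain a viscosity characterization for bounded adverse controls and Lipschitz claims. Our adverse control is unbounded and is limited by solvency instead. From [2] we borrow the construction of strategies by Krylov's shaking of coefficients [13]. Quasilinear hedging equations for a large investor go back to Cvitanić and Ma [4]. Itkin [11] studies relative arbitrage for a single investor with execution costs, and [1] studies a superhedging game with exogenous prices. Robustness to a few arbitrary players is a theme of fault tolerant implementation [5].

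**Organization of this paper.** Section 2 sets up the market and the game. Sections 3, 4 and 5 answer the three questions, and Section 6 discusses the scope of the results. The appendices contain the analytic proofs.

## 2 The Market Model

### 2.1 Weights, wealth and tilts

There are $n=d+1$ stocks with capitalizations $X_i$, total capitalization $X$ and weights $\mu_i=X_i/X$. Put $x=(\mu_1,\dots,\mu_d)$. Investors are fully invested, and their wealths $V^\ell$ are measured in units of $X$. Let $\mathcal Y_i$ be the average amount invested in stock $i$. The average wealth and the average *tilt* are
$$
S=\frac1N\sum_{\ell=1}^NV^\ell=\frac1X\sum_{i=1}^n\mathcal Y_i,\qquad p_i=\frac{\mathcal Y_i}{X_i}-\frac{\mathcal Y_n}{X_n},\quad i\le d .
$$
Given prices, $\mathcal Y$ and $(S,p)$ determine each other. The market portfolio has zero tilt. We take
$$
dx=b(x,p)\,dt+\sigma(x,p)\,dW,\qquad dS=p\cdot dx, \tag{2.1}
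$$
where the second equation is the self-financing condition. The matrix $\sigma$ is symmetric and positive definite, $a=\sigma^2$, and $a:M=\operatorname{tr}(aM)$. Unlike [10], we postulate no separate dynamics for $\mathcal Y$.

**Assumption 1.** The state space $O$ is an open convex subset of the simplex, and $x_0\in O$.

a. The matrix $a$ is smooth. For each compact $K\subset O$, it is uniformly positive definite on $K\times\mathbb R^d$, and $a$, its first two derivatives and $|p||\partial_pa|$ are bounded there.

b. The drift $b$ is measurable, is bounded on each $K\times\mathbb R^d$, and keeps $x$ in $O$.

c. Some $G\in C(\bar O)\cap C^2(O)$ vanishes on $\partial O$ and satisfies $a(x,p):\nabla^2G\le-2$ for all $x,p$.

Condition (c) provides a generating function that works under every tilt. One example is the volatility-stabilized market [8] with $a=h(p)(\operatorname{diag}x-xx^\top)$ and $b_i=M(1/n-x_i)$. Here $h>0$ is smooth and constant outside a compact set, $M$ is large, and $G$ is a multiple of $(\mu_1\cdots\mu_n)^{1/n}$.

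### 2.2 The coalition and the outsiders

As in [10], investor $\ell$ wants $V^\ell_T\ge e^{c_\ell}(\delta+(1-\delta)S_T)$, where $\delta\in(0,1]$. For a nonempty coalition $\mathcal C$ put
$$
\bar e=\frac1N\sum_{\ell\in\mathcal C}e^{c_\ell},\qquad \kappa=1-(1-\delta)\bar e,\qquad k=\frac{\delta\bar e}{\kappa}.
$$
We assume $\kappa>0$, which is the necessary condition of [10, Proposition 3.3] for $\mathcal C$.

Split $S=Z+R$ and $p=\zeta+\rho$ into the contributions of the coalition and of the outsiders, and write $\hat R=R/\kappa$. Summing the members' targets gives
$$
\hat R_T\le S_T-k. \tag{2.2}
$$
Conversely, (2.2) gives every member her target if member $\ell$ holds $e^{c_\ell}/\bar e$ times $(Z,\zeta)$.

**Definition 2.1 (Rules).** A *rule* is a Borel nonanticipative functional $\zeta_t=\phi(t,x_\cdot,S_\cdot,Z_t,p_t)$. We require that $\phi$ be Lipschitz in $Z$ and bounded at $Z=0$, uniformly while $x$ stays in a compact subset of $O$ and $(S,p)$ stays in a bounded set. A rule is *blind* if it does not depend on $S$ or $p$.

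Every locally bounded portfolio map $\pi(t,\mu)$ defines a blind rule.

**Definition 2.2 (Optimal arbitrage against outsiders).** Fix a rule and initial capitals $Z_0=z$ and $R_0=\varepsilon>0$. A *play* is a weak solution of (2.1) and $dZ=\zeta\cdot dx$ up to a stopping time $\nu\le T$ with the following properties: $x$ stays in $O$, the processes $p,\zeta$ are progressive and pathwise square integrable, and $R=S-Z\ge0$.

The rule *wins* if in every play, almost surely, $Z\ge0$ on $[0,\nu]$ and (2.2) holds on $\{\nu=T\}$. Let $U(T,\varepsilon)$ be the infimum of the $z$ from which some rule wins. Let $U^b(T,\varepsilon)$ be the same infimum over blind rules.

For lower bounds we use the driftless system
$$
dx=\sigma(x,p)\,dW,\qquad dS=p\cdot dx. \tag{2.3}
$$
Suppose $p$ is bounded and $x$ is stopped within a compact subset of $O$. Any rule then determines $Z$ uniquely. Stop at the first zero of $R$. Girsanov's theorem turns the result into a play under an equivalent measure, so a winning rule also meets its requirements along (2.3). All expectations below refer to driftless dynamics.

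### 2.3 Two Cauchy problems

**Lemma 2.1.** *There are functions $0\le v\le\bar v\le k$ on $(-\infty,T]\times O$, with $v$ smooth and nondecreasing in $t$ and $\bar v\in C^{1,2}$, such that*
$$
v_t+\tfrac12a(x,\nabla v):\nabla^2v=0,\qquad \bar v_t+\tfrac12\sup_p a(x,p):\nabla^2\bar v=0,\qquad v(T,\cdot)=\bar v(T,\cdot)=k. \tag{2.4}
$$
*For all $s,\eta>0$ there is a compact $K(s,\eta)\subset O$ such that $\bar v\le\eta$ outside its interior whenever $t\le T-s$.*

This follows from classical parabolic theory; see Appendix A. We enlarge $K(s,\eta)$ whenever convenient, and always take $x_0$ in its interior.

The first equation in (2.4) is the Cauchy problem of [6], with the covariance evaluated at the tilt that its own solution generates. This is the form that the fixed point of [10, Section 4] takes in our model. The second equation is of the type studied in [7].

For the surplus $D=S-v(t,x)$ and $q=p-\nabla v$, Itô's formula gives
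$$
dD=q\cdot dx-f\,dt,\qquad f=\tfrac12\big(a(x,p)-a(x,\nabla v)\big):\nabla^2v. \tag{2.5}
$$
On compact sets of $(t,x)$ we have $|f|\le C|q|$.

## 3 Optimization of relative arbitrage against outsiders

### 3.1 Rules for the coalition and bets for the outsiders

For a function $r(t,x,S)$ put
$$
\mathcal L^pr=r_t+\tfrac12a:\nabla^2r+p^\top a\nabla r_S+\tfrac12(p^\top a\,p)\,r_{SS},\qquad a=a(x,p).
$$
The *rule generated by $r$* is $\zeta=p-\kappa(\nabla r+r_Sp)$. Under this rule $d(r-\hat R)=\mathcal L^pr\,dt$. We call $r$ a *subsolution* on a region if $\mathcal L^pr\ge0$ there for all $p$. In that case
$$
r(t,x_t,S_t)-\hat R_t\ \text{ is nondecreasing while the play stays in the region.} \tag{3.1}
$$

All our generating functions have $r_S>0$. Each tilt $\rho$ of the outsiders then determines exactly one average tilt, $p=(\rho/\kappa-\nabla r)/r_S$. These rules therefore do not restrict what the outsiders may hold. We set $\zeta=0$ on states that no play reaches.

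Call a state *safe* if $S-\hat R\ge\bar v(t,x)$. The function $S-\bar v$ is a subsolution, and $Z\ge S-\hat R$. Hence the rule generated by $S-\bar v$ wins from every safe state.

The next lemma lets the outsiders stake a whole sum on $x$ staying near a given curve.

**Lemma 3.1.** *Let $\gamma$ be a $C^1$ curve whose closed $\varrho$-tube lies in $O$, and put $\varphi=(1-|x-\gamma(t)|^2/\varrho^2)^2$. Suppose that $x_{t_0}=\gamma(t_0)$, $D_{t_0}\ge0$, and $dD=q\cdot dx-f\,dt$ with $|f|\le C_0|q|$. For $C$ large, the choice $q=D_{t_0}e^{C(t-t_0)}\nabla\varphi$ gives*
$$
D_t\le D_{t_0}e^{C(t-t_0)}\varphi(t,x_t)
$$
*inside the tube. In particular, $D$ reaches zero no later than $x$ reaches the rim.*

*Proof.* On the rim, $\varphi$, $\varphi_t$ and $\nabla\varphi$ vanish, while $a:\nabla^2\varphi\ge c>0$. Hence, for large $C$,
$$
\varphi_t+\tfrac12a:\nabla^2\varphi-C_0|\nabla\varphi|+C\varphi\ge0
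$$
on the tube, for all $p$. Apply Itô's formula. ∎

### 3.2 The least capital

A *control* is a bounded progressive $p$ together with a stopping time $\nu\le T$, such that the solution of (2.3) stays in a fixed compact subset of $O\times[0,\infty)$ until $\nu$. Define
$$
F(T,S_0)=\sup\ \mathbb E\big[(S_T\wedge k)\mathbf 1_{\{\nu=T\}}\big], \tag{3.2}
$$
where the supremum is over controls started at $(x_0,S_0)$. This is a shortfall problem in the sense of [9], for a single investor who moves the volatility.

Since $S\wedge k$ is a supermartingale, $F$ is nonincreasing in $T$. Also, for $y\ge0$,
$$
0\le F(T,S_0+y)-F(T,S_0)\le y. \tag{3.3}
$$
For the upper bound, take a control from $S_0+y$, use it from $S_0$, and stop when the smaller wealth vanishes. At that time the conditional expected payoff of the original control is at most $y$.

It follows that the equation $\kappa(S-F(T,S))=\varepsilon$ has a smallest root $S=\Sigma(T,\varepsilon)$. This root is monotone in each argument, so it is continuous at Lebesgue almost every $(T,\varepsilon)$.

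**Theorem 3.1 (The least capital).** *Under Assumption 1, for all $0<T'<T$ and $\varepsilon'>\varepsilon>0$,*
$$
\Sigma(T,\varepsilon)\le U(T,\varepsilon)+\varepsilon\le\Sigma(T',\varepsilon').
$$
*At every continuity point of $\Sigma$, the capital $U(T,\varepsilon)$ is therefore the smallest solution of*
$$
U=(\kappa^{-1}-1)\,\varepsilon+F(T,U+\varepsilon).
$$

*Proof.* The upper bound is proved in Appendix B. For the lower bound, let a rule win from $z$, and take a control $(p,\nu)$ from $S_0=z+\varepsilon$.

On $\{\nu<T\}$, continue the control by Lemma 3.1, with $D=S$, $f=0$ and a small ball around $x_\nu$. End at the time $\nu'$ when $S=0$ or $t=T$. The extended pair is again a control.

Run the rule until the time $\nu''$, the minimum of $\nu'$ and the first zero of $R$. Since $0\le R\le S$, the process $R$ is a bounded martingale. If $R_{\nu''}>0$, then $\nu''=\nu'=T$ and (2.2) holds. In all cases,
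$$
\hat R_{\nu''}\le(S_{\nu'}-k)^+\le S_{\nu'}-(S_T\wedge k)\mathbf 1_{\{\nu=T\}}.
$$
Taking expectations and optimizing over controls gives
$$
\varepsilon/\kappa\le S_0-F(T,S_0). \tag{3.4}
$$
Hence $S_0\ge\Sigma(T,\varepsilon)$. ∎

**Corollary 3.1.** *Let a rule win from $z$, and put $D_0=z+\varepsilon-v(0,x_0)$. Then $D_0\ge\varepsilon/\kappa$. Moreover, every control from $z+\varepsilon$ along which $D\ge0$ satisfies $\mathbb E[D_\nu]\ge\varepsilon/\kappa$.*

*Proof.* Consider any $S_0$ and any control with $D\ge0$. After $\nu$, use $p=\nabla v(t-s,x)$ until $T$ or until $x$ reaches $\partial K(s,\eta)$. During this time $S-v(t-s,x)$ equals a constant $D'\ge D_\nu\ge0$. The final wealth exceeds the payoff in (3.2) by at most $D'+\eta$. Letting $s,\eta\to0$ gives
$$
S_0-F(T,S_0)\le\mathbb E[D_\nu].
$$
Taking $\nu=0$ and using (3.3), we also get $S_0-F(T,S_0)\le(S_0-v(0,x_0))^+$. Now apply (3.4). ∎

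## 4 The information structure

**Theorem 4.1 (The value of observing the holdings).** *Under Assumption 1, the following hold for every $T>0$.*

1. *We have $v(0,x_0)\le U(T,\varepsilon)-(\kappa^{-1}-1)\varepsilon\le\bar v(0,x_0)$, and $U(T,\varepsilon)\to v(0,x_0)$ as $\varepsilon\to0$.*
2. *We have $U^b(T,\varepsilon)\ge\bar v(0,x_0)$ for every $\varepsilon>0$. If $\delta=1$, equality holds, and $U(T,\varepsilon)\to\bar v(0,x_0)$ as $\varepsilon\to\infty$.*
3. *We have $v(0,x_0)<\bar v(0,x_0)$, unless $p=\nabla v$ maximizes $a(x,p):\nabla^2v$ at every point of $[0,T]\times O$.*

*Proof.* (1) The two bounds come from Corollary 3.1 and from the definition of a safe state.

For the limit, fix small $s,\eta>0$ and put $K=K(s,\eta)$. On $[0,T-s]\times K$ let $w=v(t+s,x)+\eta$, and define $D$, $q$ and $f$ using $w$ in place of $v$. Then $|f|\le C|\sigma q|$. The function $r=ce^{C^2t}D^2$ is a subsolution, because
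$$
\mathcal L^pr=ce^{C^2t}\big(C^2D^2-2Df+|\sigma q|^2\big)\ge0 .
$$
Choose $c$ so that $r\le D/2$ for $0\le D\le2k$. For small $\varepsilon$, start from $D_0=C'\sqrt\varepsilon<2k$, with $C'$ so large that $r>\varepsilon/\kappa$ initially.

By (3.1) and $R\ge0$, the surplus stays away from zero, and $S-\hat R\ge w+D/2$. The state is therefore safe as soon as $D=2k$, or $t=T-s$, or $x\in\partial K$. Thus
$$
\limsup_{\varepsilon\to0}U(T,\varepsilon)\le v(s,x_0)+\eta .
$$
Let $s,\eta\to0$.

(2) We show that rich outsiders can impose the worst volatility, and that poor outsiders can become rich before a blind rule reacts.

Let a rule win from $z\le k$. Put $w=\bar v(t-s,x)$ and $K=K(s,\eta)$. Cover $[0,T]\times K$ by finitely many open sets, on each of which one fixed tilt satisfies
$$
w_t+\tfrac12a(x,p):\nabla^2w\ge-\eta .
$$
Switching among these tilts at stopping times gives a bounded $p$ that maintains this inequality. Use it from a stopping time $\nu_1$ until the first time $\nu_2$ at which $t=T$, $x\in\partial K$ or $R=0$.

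In the first two cases $Z-w\ge-\eta$ at $\nu_2$, since (2.2) implies $Z_T\ge k$. In the third case $Z-w\ge-k$.

Consider the event $\{R_{\nu_1}\ge M,\ Z_{\nu_1}\le k+1\}$, with $M\ge1$. On this event the third case requires $\sup|S-S_{\nu_1}|\ge M/2$ or $\sup Z\ge M/2$. The martingale $S$ has bounded volatility, and $Z$ is a nonnegative supermartingale. So the third case has conditional probability at most $C/M$, where $C$ depends on $s,\eta$ but not on the rule. Since $Z-w-\eta t$ is a supermartingale, on this event we obtain
$$
Z_{\nu_1}\ge w(\nu_1,x_{\nu_1})-\eta(1+T)-Ck/M. \tag{4.1}
$$
Taking $\nu_1=0$ and $M=\varepsilon$, and then $s,\eta\to0$, gives $\liminf_{\varepsilon\to\infty}U\ge\bar v(0,x_0)$.

Now let the rule be blind, and fix $M>\varepsilon$ and a small $\eta'>0$. Use $p=me_1$ until the first time $\nu_1$ at which
$$
R\in\{0,M\}\quad\text{or}\quad t+|x-x_0|+|Z-z|=\eta'.
$$
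Until then $\zeta$ is bounded independently of $m$. For large $m$, the martingale $R\in[0,M]$ therefore satisfies $d\langle R\rangle\ge cm^2dt$. Hence $\mathbb E\nu_1\to0$ as $m\to\infty$.

The volatilities of $x$ and $Z$ are bounded independently of $m$. It follows that the probability of $\{R_{\nu_1}=M\}$ tends to $\varepsilon/M>0$. So (4.1) holds at some point within $\eta'$ of $(0,x_0,z)$. Letting $\eta'\to0$, then $M\to\infty$, and then $s,\eta\to0$ gives $z\ge\bar v(0,x_0)$.

If $\delta=1$, then $\kappa=1$. The rule generated by $S-\bar v$ is then $\zeta=\nabla\bar v$, which is blind. This gives the remaining claims.

(3) The function $\bar v-v\ge0$ satisfies $\big(\partial_t+\frac12a(x,\nabla v):\nabla^2\big)(\bar v-v)\le0$. If it vanishes at $(0,x_0)$, the strong maximum principle gives $\bar v=v$ on $[0,T]\times O$. Comparing the two equations in (2.4) finishes the proof. ∎

## 5 The cost of a small group of outsiders

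**Assumption 2.** There are two stocks, and $O$ is an interval. The volatility $\sigma=\sigma(p)$ is smooth, positive and even. It is nonincreasing on $[0,\infty)$ and constant on some $[p_0,\infty)$, but is not constant on $\mathbb R$.

Parts (a) and (c) of Assumption 1 then hold, with a quadratic $G$. As in [10, Example 4.1], larger positions damp volatility. Put
$$
g=\sigma'/\sigma,\qquad V=\sigma(1/\sigma)''=g^2-g'.
$$
The number $\theta^*$ in (1.1) is finite, since $V$ has compact support and $\psi(p)^2\le p\int\psi'^2$. It is positive, since $(1/\sigma)'$ vanishes at $0$ and is positive somewhere on $(0,\infty)$.

**Theorem 5.1 (The exponent of the premium).** *Under Assumptions 1 and 2, for every $T>0$ and $x_0\in O$,*
$$
\lim_{\varepsilon\to0}\frac{\log\big(U(T,\varepsilon)-v(0,x_0)\big)}{\log\varepsilon}=\frac1{1+\theta^*}.
$$

**Remark 1.** Suppose $\bar e$ is fixed and there is one outsider with wealth of order one, so that $\varepsilon\asymp1/N$. The members together must then add $N^{\theta^*/(1+\theta^*)+o(1)}$ times the outsider's wealth.

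**Remark 2.** Replacing $\sigma(p)$ by $\sigma(\lambda p)$ leaves $\theta^*$ unchanged, however small $\lambda>0$ is. Replacing $\sigma$ by $\sigma^s$ replaces $V$ by $s^2g^2-sg'$. Then $\theta^*$ moves continuously from $0$ to $\infty$ as $s$ does, so every exponent in $(0,1)$ occurs.

### 5.1 The boundary layer

Write
$$
\tau=T-t,\quad u=k-v,\quad P=v_x,\quad \Gamma=-v_{xx},\quad D=S-v,\quad q=p-P,\quad \alpha=q/D .
$$
We have $\Gamma\ge0$ because $v_t\ge0$. The following lemma is proved in Appendix C.

**Lemma 5.1.** *Fix $p_1\ge p_0$. On $\{0<\tau\le T,\ |P|\le p_1\}$ the following hold.*

a. $0<u\le C\sqrt\tau$.

b. $\Gamma\le C(1+|P|/u)$ *and* $\Gamma\le C(|P|/\tau+\tau^3)$.

c. $\Gamma^2+|\Gamma_x|\le C_\eta\,\tau^{-1-2\eta}$ *for each $\eta>0$.*

d. *For each $p_*>0$, $\tau\Gamma^2\to\infty$ as $\tau\to0$, uniformly on $\{p_*\le|P|\le p_1\}$.*

Let $\partial=\partial_x+p\,\partial_S$ and $\mathcal A=2\sigma(p)^{-2}\mathcal L^p=2\sigma(p)^{-2}\partial_t+\partial^2$. Then $\partial D=q$, $\partial u=-P$ and $\partial P=-\Gamma$. Equation (2.4) and its $x$-derivative give
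$$
\begin{aligned}
\mathcal AD=\mathcal Au&=\Delta:=\Gamma\Big(1-\frac{\sigma(P)^2}{\sigma(p)^2}\Big)=2g(P)\Gamma q+O(\Gamma q^2),\\
\mathcal AP&=\frac{\sigma(P)^2}{\sigma(p)^2}\big(\Gamma_x-2g(P)\Gamma^2\big)-\Gamma_x=-2g(P)\Gamma^2+O\big(|q|(\Gamma^2+|\Gamma_x|)\big).
\end{aligned} \tag{5.1}
$$
For $\theta>0$ and a smooth $\psi>0$, put $\chi=\psi'/\psi$ and
$$
r=\sigma(P)\,D^{1+\theta}\,\psi(P)^{-\theta}. \tag{5.2}
$$
Substitute (5.1) into $\mathcal Ar/r=\mathcal A\log r+(\partial\log r)^2$ and complete the square. This gives
$$
\frac{\mathcal Ar}{r}=\theta(1+\theta)(\alpha+\chi\Gamma)^2-\Gamma^2\Big(\theta\frac{\psi''}{\psi}+V\Big)+\mathcal E, \tag{5.3}
$$
where
$$
|\mathcal E|\le CD\Big(\Gamma\alpha^2+(1+|\chi|)\,|\alpha|\,(\Gamma^2+|\Gamma_x|)\Big).
$$
Both bounds in Theorem 5.1 rest on (5.3).

### 5.2 Proof of the upper bound

Fix $\theta>\theta^*$. We show that $U(T,\varepsilon)\le v(0,x_0)+C\varepsilon^{1/(1+\theta)}$ for small $\varepsilon$. The coalition uses (5.2) while the surplus is much smaller than $\sqrt\tau$. It then switches to a cruder subsolution, which we construct first.

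**Step 1: the second stage.** Fix $\tau_0\le T$ and put $u_0=C\sqrt{\tau_0}$, with $C$ from Lemma 5.1(a) for $p_1=p_0$. Consider $\tau\le\tau_0$.

Where $u>u_0$ we have $|P|>p_0$, so $\sigma(P)$ is minimal and $v$ solves the second equation in (2.4). Elsewhere $\bar v\le k\le v+u_0$. The comparison principle of Appendix A therefore gives
$$
\bar v\le v+(u\wedge u_0). \tag{5.4}
$$

On the region $\{0<D\le2(u\wedge u_0)\}$ consider $r=D^{2A}(1+u_0/u)^A$, with $A\ge1$. Put $m=u_0/(u+u_0)$ and $\beta=-mP/u$. Using (5.1) and $m(2-m)\ge m^2$, we find
$$
\frac{\mathcal Ar}{Ar}\ge\Big(\frac2D-\frac mu\Big)\Delta+(A-1)(2\alpha-\beta)^2+2(\alpha-\beta)^2 . \tag{5.5}
$$
The coefficient of $\Delta$ lies in $[0,2/D]$. So the right side is nonnegative when $\Delta\ge0$.

Suppose $\Delta<0$. Then $|P|<p_0$ and $|p|>|P|$. In particular $m\ge\frac12$, and Lemma 5.1(b) gives $\Gamma\le C(1+|\beta|)$. There are two cases:

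- If $qP\ge0$, then $\alpha\beta\le0$.
- If $qP<0$, then $|q|>2|P|$, and hence $|\alpha|\ge|\beta|$.

In both cases $|2\alpha-\beta|\ge|\alpha|\vee|\beta|$. Therefore
$$
2|\Delta|/D\le C\Gamma|\alpha|\le C'\big(1+(2\alpha-\beta)^2\big).
$$
Fix $A=C'+1$. Then (5.5) gives $\mathcal Ar\ge-AC'r$. Hence
$$
r_2=c\,e^{Ct}\,u_0^{1-2A}D^{2A}(1+u_0/u)^A
$$
is a subsolution on the region. Moreover
$$
r_2/D=ce^{Ct}(D/u_0)^{A-1}(D/u_0+D/u)^A,
$$
so we can fix $c$ such that $r_2\le D/2$ there. None of these constants depends on $\tau_0$.

**Step 2: the first stage.** Let $\psi_0$ solve $\theta\psi_0''+V\psi_0=0$ on $[0,\infty)$, with $\psi_0=1$ on $[p_0,\infty)$. Then $\psi_0>0$ on $[0,\infty)$. Indeed, a zero at $p'$ would give
$$
\theta\int_{p'}^\infty\psi_0'^2=\int_{p'}^\infty V\psi_0^2 ,
$$
and cutting $\psi_0$ off slowly at infinity would contradict $\theta>\theta^*$.

Take a smooth even $j\ge0$ with $j(y)=|y|$ for $|y|\ge1$. In (5.2) use
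$$
\psi=\psi_0\big(\tau^4j(P/\tau^4)\big).
$$
Then $\psi$, $1/\psi$, $\chi$ and the explicit time derivative of $\psi$ are bounded. That time derivative adds a bounded term to (5.3).

The second term in (5.3) vanishes for $|P|\ge\tau^4$. For $|P|\le\tau^4$ it is bounded, since there $\Gamma\le C\tau^3$ and $|\psi''|\le C\tau^{-4}$.

Put $\eta=\theta/(8(2A-1))$, $B=\tau^{-1/2-\eta}$ and $p_1=p_0\vee T^4$. Consider the region
$$
0<D\le c_1\tau^{1/2+4\eta}. \tag{5.6}
$$
If $|P|>p_1$, then $r$ is locally a constant multiple of $D^{1+\theta}$ and $\Delta\ge0$, so $\mathcal Ar\ge0$. If $|P|\le p_1$, Lemma 5.1(c) gives
$$
|\mathcal E|\le CDB\big((\alpha+\chi\Gamma)^2+B^2\big).
$$
For small $c_1$, the square in (5.3) absorbs the first part of this bound. The second part is at most $C\tau^{\eta-1}$, which is integrable in time. Consequently
$$
r_1=c_2\,e^{-C\tau^\eta}\,\sigma(P)D^{1+\theta}\psi^{-\theta}
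$$
is a subsolution on (5.6), for a suitable $C$ and every $c_2>0$.

**Step 3: joining the stages.** Suppose that equality holds in (5.6) at $\tau=\tau_0$. At that point
$$
r_1/D\le Cc_2\tau_0^{\theta/2},\qquad r_2/D\ge c(D/u_0)^{2A-1}\ge c'\tau_0^{\theta/2}.
$$
Choose $c_2$ so small that $r_1\le r_2$ at every such point and $r_1\le D/2$ throughout (5.6).

Start from $D_0=C\varepsilon^{1/(1+\theta)}$, with $C$ so large that $r_1\ge2\varepsilon/\kappa$. For small $\varepsilon$ this point lies in (5.6). Use the rule generated by $r_1$ until equality holds in (5.6). Then use the rule generated by $r_2$ until $D\ge2(u\wedge u_0)$, skipping this stage if that inequality already holds.

By (3.1), throughout both stages,
$$
\hat R+\varepsilon/\kappa\le D/2 .
$$
Thus $D$ stays away from zero and $Z\ge0$. Both stages end before $T$, because their upper thresholds tend to zero. At the end $S-\hat R\ge v+(u\wedge u_0)$, which is a safe state by (5.4). ∎

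### 5.3 Proof of the lower bound

Fix $0<\theta<\theta^*$ and a small $\eta>0$. For small $D_0$ we construct a control with $D\ge0$ and
$$
\mathbb E[D_\nu]\le CD_0^{1+\theta(1-4\eta)}. \tag{5.7}
$$

**Step 1: a test function.** By (1.1), the operator $\theta\,d^2/dp^2+V$ has a positive top Dirichlet eigenvalue $\lambda$ on some interval $[p_2,p_3]\subset(0,\infty)$. Let $\psi_0$ be the positive eigenfunction. Continue it as a solution of the differential equation to a slightly larger closed interval $I\subset(0,\infty)$. Choose $I$ so that $\psi_0'\ne0$ on $I\setminus(p_2,p_3)$; then $\psi_0<0$ on $\partial I$.

Put $L=(\log D_0)^2$, $\Lambda(y)=\log(1+e^y)$ and $\psi=\Lambda(L\psi_0)/L$. With $y=L\psi_0$,
$$
\theta\psi''+(V-\lambda)\psi=\theta L\Lambda''\psi_0'^2+(V-\lambda)\frac{\Lambda-y\Lambda'}{L}\ge\Lambda''(y)\,\big(\theta L\psi_0'^2-C\big).
$$
Here we used $0\le\Lambda-y\Lambda'\le C(1+|y|)\Lambda''$.

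For some $c>0$, each point of $I$ has $|\psi_0'|\ge c$ or $\psi_0\ge c$. In the first case the right side is nonnegative for large $L$. In the second case $\Lambda''\le e^{-cL}$ and $\psi\ge c$. Since also $\Lambda'\le\Lambda$, for large $L$ we have
$$
\theta\psi''+V\psi\ge\tfrac\lambda2\psi,\quad 0<\psi\le C,\quad |\chi|\le CL\quad\text{on }I,\qquad \psi\le e^{-cL}\quad\text{on }\partial I. \tag{5.8}
$$

**Step 2: entering the layer.** Fix $\tau_2\in(0,T)$ so small that, for $\tau\le\tau_2$, the function $P$ takes every value in $I$, and does so only at distance at least $\sqrt\tau$ from $\partial O$. This is possible by (C.2).

Choose a tube that starts at $x_0$ and, at $\tau=\tau_2$, lies in the set where $P$ belongs to a fixed compact subinterval of $(p_2,p_3)$. Apply Lemma 3.1 to (2.5), and stop if $D$ reaches zero. Otherwise, at $\tau=\tau_2$ we have $D\le CD_0$ and $\psi(P)\ge c$. The function (5.2) then satisfies $r\le CD_0^{1+\theta}$.

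**Step 3: trading in the layer.** From now on use $q=-D\chi(P)\Gamma$, so that the square in (5.3) vanishes. The surplus stays positive, since its dynamics are proportional to $D$. Let $\nu$ be the first time at which one of the following occurs:
$$
\text{(i) } D=D_0^{4\eta}\psi(P),\qquad\text{(ii) }P\in\partial I,\qquad\text{(iii) }\tau=D_0^\eta .
$$
This defines a control. Before $\nu$, Lemma 5.1(c) gives
$$
|\mathcal E|\le CDL^2\tau^{-3}\le CD_0^\eta L^2\le1 .
$$
By (5.3) and (5.8), the process $r\exp\big(c\int\Gamma^2dt-Ct\big)$ is a supermartingale. Hence
$$
\mathbb E\Big[r_\nu\exp\Big(c\int_{T-\tau_2}^\nu\Gamma^2dt\Big)\Big]\le CD_0^{1+\theta}, \tag{5.9}
$$
where paths stopped in Step 2 contribute zero. We estimate $\mathbb E[D_\nu]$ in each of the three cases.

- In case (i), $D_\nu\le Cr_\nu D_0^{-4\eta\theta}$. By (5.9), this contributes at most the right side of (5.7).
- In case (ii), $D_\nu\le e^{-cL}$, which is smaller than every power of $D_0$.
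- In case (iii), Lemma 5.1(d) shows that $\int\Gamma^2dt\big/\log(1/D_0)\to\infty$ uniformly as $D_0\to0$. Since $D\le Cr^{1/(1+\theta)}$, (5.9) and Jensen's inequality make this contribution smaller than every power of $D_0$.

This proves (5.7). By Corollary 3.1, for small $\varepsilon$,
$$
U(T,\varepsilon)+\varepsilon-v(0,x_0)\ge c\,\varepsilon^{1/(1+\theta(1-4\eta))}.
$$
The exponent is less than one, so the term $\varepsilon$ on the left is negligible. Let $\eta\downarrow0$ and $\theta\uparrow\theta^*$. Together with Section 5.2, this proves Theorem 5.1. ∎

## 6 Discussions and future work

Once the average holdings are observed, a coalition does not need to know the preferences or strategies of a small group of outsiders. Their solvency is enough to bring the required capital close to its equilibrium value. Theorem 5.1 shows that this convergence can be as slow as any power of $\varepsilon$.

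Three questions remain. We do not know whether the bounds in Theorem 3.1 agree at every point. The exponent is proved only under Assumption 2, and the upper bound uses the monotonicity of $\sigma$ in an essential way. Finally, the outsiders here may use any leverage and pay no execution costs. Position limits, or costs as in [11], would lead to a different game.

## Appendix A. The Cauchy problems

We use two classical facts, valid under Assumption 1(a) on smooth domains compactly contained in $O$.

- For smooth compactly supported terminal data and zero lateral data, the first equation in (2.4) has a smooth solution. On interior subcylinders, all derivatives of a solution are bounded in terms of its supremum norm [14, Chapter VI].
- The same holds for the second equation, with a parabolic $C^{2+\alpha}$ norm for some $\alpha>0$ in place of smoothness [12, 15].

Both equations obey the comparison principle for classical solutions. Indeed, the difference of a subsolution and a supersolution satisfies a linear inequality with locally bounded coefficients and no zeroth order term. When the data jump at $\{T\}\times\partial O$, we first lengthen the horizon of the smaller value function by $s$, and then let $s\to0$.

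*Proof of Lemma 2.1.* Exhaust $O$ by smooth convex domains $O_j$. On $O_j$, solve both equations with the same smooth compactly supported terminal data, taking values in $[0,k]$ and equal to $k$ on $O_{j-1}$. By the minimum principle, $G\ge0$. Comparison and Assumption 1(c) then give, for every $s>0$,
$$
0\le v_j\le\bar v_j\le k\wedge\frac ks\big(G(x)+(t-T+s)^+\big).
$$
On $O_{j-1}$, both solutions continue classically past $T$ with the value $k$. The interior estimates therefore hold up to $T$. A subsequence converges to solutions of (2.4) that obey the same bounds, and these bounds provide $K(s,\eta)$. Finally, comparing $v(t-s,x)$ with $v(t,x)$ shows that $v$ is nondecreasing in $t$. ∎

## Appendix B. The upper bound in Theorem 3.1

Put $S_0=\Sigma(T',\varepsilon')$, $\eta=(\varepsilon'-\varepsilon)/(3\kappa)$ and $K=K(T-T',\eta)$. Choose an open set $O_1$ and a compact convex set $K_2\subset O$ with $K\subset O_1$ and $\bar O_1\subset\operatorname{int}K_2$. Compose $\sigma$ with the projection onto $K_2$. It is then bounded, uniformly nondegenerate and Lipschitz in $x$ on $\mathbb R^d$, uniformly in $p$.

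**Step 1: shaking.** For $h>0$ consider
$$
dx=\sigma(x+e,p)\,dW,\qquad dS=p\cdot dx,
$$
where $p$ is bounded, $|e|\le h$, and both are progressive in the Brownian filtration. Let $E_s$ be the event that $(x,S)$ stays in $O_1\times(0,\infty)$ on $[0,s]$. Put
$$
F^h(s,x,S)=\sup_{p,e}\mathbb E\big[(S_s\wedge k)\mathbf 1_{E_s}\big].
$$
Each expected payoff is lower semicontinuous in $(s,x,S)$, and hence so is $F^h$. As in Section 3.2, $F^h$ is nonincreasing in $s$ and has slope at most one in $S>0$.

For constant $(p,e)$ and $s'\le s$,
$$
F^h(s,x,S)\ge\mathbb E\big[F^h(s-s',x_{s'},S_{s'})\mathbf 1_{E_{s'}}\big]. \tag{B.1}
$$
To see this, follow [3] and take a continuous minorant $\varphi\ge0$ of $F^h(s-s',\cdot)$. By lower semicontinuity, each point has a neighbourhood on which one control earns nearly $\varphi$. Paste finitely many such controls at time $s'$, covering a set of probability close to one. Then let $\varphi$ increase to $F^h(s-s',\cdot)$.

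**Step 2: smoothing.** Let $w(t,x,S)$ be the average of $F^h(T'-t+s,\,x-y,\,S-y')$ against a smooth probability kernel supported in $\{0<s<h,\ |y|<h,\ |y'|<h\}$.

Fix a constant $p$ and a point with $t<T'$, $x\in K$ and $S>\eta/2$. If $(x,S)$ solves (2.3), then $(x-y,S-y')$ solves the shaken system with $e=y$. For small $h$, the probability that it leaves $O_1\times(0,\infty)$ by time $s'$ is $o(s')$, uniformly in the shift. Average (B.1), divide by $s'$, and let $s'\to0$. On this region we obtain
$$
\mathcal L^pw\le0\ \text{ for all }p,\qquad 0\le w\le k,\qquad w_S\le1 .
$$
Using $p=0$ shows, for small $h$, that $w(T',x,S)\ge S\wedge k-\eta/3$ for $x\in K$ and $S>\eta/2$.

**Step 3: the initial value.** Take any shaken control started within $h$ of $x_0$ and of $S_0$. Stop it at $T'$ or when it leaves $O_1\times(0,\infty)$. Let $(x',S')$ solve (2.3) with the same $p$, started at $(x_0,S_0+\eta)$. Gronwall's lemma gives $\mathbb E\sup|x-x'|^2\le Ch^2$.

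The stopped $S$ is a nonnegative martingale with bounded initial value. Its quadratic variation, and hence $\int|p|^2dt$, is therefore tight uniformly over controls. Thus
$$
\langle S'-S\rangle\le C\big(h+\sup|x-x'|\big)^2\int|p|^2dt\longrightarrow0
$$
in probability as $h\to0$, uniformly over controls.

So with probability $1-o(1)$ we have $x'\in\operatorname{int}K_2$ and $S'>S$ throughout. Stop $(x',S')$ when it leaves $\operatorname{int}K_2\times(0,M)$, and let $M\to\infty$. By (3.3), for small $h$,
$$
w(0,x_0,S_0)\le F(T',S_0+\eta)+o(1)\le F(T',S_0)+2\eta .
$$

**Step 4: the rule.** Choose $\eta'\in(0,1)$ with $\eta'k\le\eta/3$, and put $r=S-(1-\eta')w$. This is a subsolution with $r_S>0$. Start from $z=S_0-\varepsilon$. By Step 3 and the choice of $\eta$, we have $r-\hat R\ge\eta$ initially. By (3.1),
$$
S\ge S-\hat R\ge(1-\eta')w+\eta
$$
until $t=T'$ or $x\in\partial K$. In particular, $S$ remains at least $\eta$.

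If $x\in\partial K$, then $S-\hat R\ge\eta\ge\bar v$. If $t=T'$, then $S\ge S-\hat R>S\wedge k$, which forces $S-\hat R>k\ge\bar v$. In both cases the state is safe, so $U(T,\varepsilon)\le S_0-\varepsilon$. ∎

## Appendix C. Proof of Lemma 5.1

Translate so that $O=(0,2l)$, and regard $u$ as a function of $(\tau,x)$. It solves $u_\tau=\frac12\sigma(u_x)^2u_{xx}$. It is convex in $x$ and nondecreasing in $\tau$. By comparison it is symmetric about $l$, so we may take $x\le l$, where $P\ge0$.

Let $\bar\Phi$ be the standard normal tail. Convexity and comparison with the heat equation give
$$
2k\,\bar\Phi\Big(\frac{x}{\sigma(p_0)\sqrt\tau}\Big)\le u\le4k\,\bar\Phi\Big(\frac{x}{\sigma(0)\sqrt\tau}\Big). \tag{C.1}
$$
The equation is uniformly parabolic on $\bar O$, so $u$ is smooth up to the lateral boundary for $\tau>0$ [14]. It therefore suffices to treat small $\tau$.

If $x\le M\sqrt\tau$, then (C.1) shows that $u$ drops by at least $c_M$ within a distance $C_M\sqrt\tau$ to the right of $x$. By convexity, $P\ge c_M/(C_M\sqrt\tau)$. Hence
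$$
x/\sqrt\tau\to\infty\ \text{ as }\tau\to0,\ \text{ uniformly on }\{P\le p_1\}. \tag{C.2}
$$

Next we use scaling. For $\lambda>1$ put $u_\lambda(\tau,x)=u(\lambda^2\tau,\lambda x)$.

- Since $\sigma$ is nonincreasing in $|p|$ and $u_\lambda$ is convex, $u_\lambda$ is a supersolution on $(0,2l/\lambda)$. It has lateral values $k$, so $u_\lambda\ge u$.
- The function $u_\lambda/\lambda$ is a solution, with value $k/\lambda\le k$ at $x=0$. Near $x=l$, all derivatives of $u$ are $O(\tau^\infty)$, because $u$ continues smoothly by zero to $\tau<0$. Comparison on $(0,l)$ gives $u_\lambda/\lambda\le u+(\lambda-1)O(\tau^\infty)$.

Differentiating both inequalities at $\lambda=1$ yields
$$
xP\le\tau\sigma(P)^2\Gamma\le xP+u+O(\tau^\infty). \tag{C.3}
$$
Integrating the left inequality over $[x,l]$ gives
$$
xu\le C\tau P+O(\tau^\infty). \tag{C.4}
$$

Now let $P\le p_1$, so that $x\ge\sqrt\tau$ by (C.2). Then (C.4) and (C.1) give (a). Inequality (C.4) also gives $x/\tau\le C/u$. Together with (C.3), it gives $\Gamma\le CxP/\tau+O(\tau^\infty)$. These two bounds prove (b). Part (d) follows from (C.2) and the left inequality in (C.3).

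For (c) we may assume $\eta<\frac12$. We first find a length $\varrho\in[\tau^{1/2+\eta},\sqrt\tau]$ such that $u\le C\varrho$ on $[x-\varrho/2,x+\varrho/2]$.

- If $x>\tau^{1/2-\eta}$, take $\varrho=\sqrt\tau$ and use (C.1).
- Otherwise take $\varrho=\tau/x\le x$. The function $E=1+P+u/\varrho$ is bounded at $x$, by (C.4). By (C.3), it satisfies $|E_x|\le CE/\varrho$ on the interval. Gronwall's lemma bounds it there.

Since $u$ is nondecreasing in $\tau$, the bound $u\le C\varrho$ also holds for smaller $\tau$. So $\varrho^{-1}u(\tau+\varrho^2s,\,x+\varrho y)$ is a uniformly bounded solution of the same equation on $\{-\frac12\le s\le0,\ |y|\le\frac12\}$. The interior estimates give $\Gamma\le C/\varrho$ and $|\Gamma_x|\le C/\varrho^2$, which proves (c). ∎
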